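# Convergent correction schedules for ADMM-based algorithms in three-block equality-constrained convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** He and Yuan made the direct three-block extension of the alternating direction method of multipliers (ADMM) convergent by adding a correction step. This step has a parameter $\tau\in[0,1]$ that interpolates between backward and forward substitution. We ask which prescribed sequences $\{\tau_k\}$ can replace the constant $\tau$. For step sizes $0<\alpha<2-\sqrt2$, we prove that the algorithm converges on all solvable equality-constrained convex quadratic programs if and only if the sequence is asymptotically exchangeable. This means that the running average of a product of distinct shifts of the sequence depends, asymptotically, only on the number of factors. No regularity or stationarity is assumed. When the condition holds, the convergence is R-linear. When it fails, then for every $\alpha\in(0,2)$ the iterates are unbounded for some strongly convex quadratic program and initial point. Thus alternating the two substitutions can diverge however small the step size is, whereas the binary digits of any normal number satisfy the condition. For general convex programs the condition remains necessary, and for $\alpha<2-\sqrt2$ we prove almost sure convergence for random sequences with a constant conditional mean.

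**Keywords** Convex programming · Alternating direction method of multipliers · Prediction-correction · Variable metric · Exchangeability

**Mathematics Subject Classification** 90C25 · 90C20 · 65K05 · 60G09

## 1 Introduction

We consider the separable convex minimization model

$$\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid Ax+By+Cz=b,\ x\in\mathcal X,\ y\in\mathcal Y,\ z\in\mathcal Z\},\tag{1.1}$$

where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, $\mathcal X,\mathcal Y,\mathcal Z$ are closed convex sets, $b\in\mathbb R^m$, and $B$ and $C$ have full column rank. We assume throughout that the Lagrangian has a saddle point and that the subproblems below have solutions. We call (1.1) a *quadratic model* if the $\theta_i$ are convex polynomials of degree at most two and $\mathcal X,\mathcal Y,\mathcal Z$ are affine sets. For a quadratic model, both assumptions hold as soon as (1.1) is solvable.

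For $\beta>0$, let

$$\mathcal L_\beta(x,y,z,\lambda)=\theta_1(x)+\theta_2(y)+\theta_3(z)-\lambda^T(Ax+By+Cz-b)+\tfrac\beta2\|Ax+By+Cz-b\|^2 .$$

The direct extension of ADMM computes

$$\begin{cases}\tilde x^k\in\operatorname{argmin}\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)\mid x\in\mathcal X\},\\ \tilde y^k=\operatorname{argmin}\{\mathcal L_\beta(\tilde x^k,y,z^k,\lambda^k)\mid y\in\mathcal Y\},\\ \tilde z^k=\operatorname{argmin}\{\mathcal L_\beta(\tilde x^k,\tilde y^k,z,\lambda^k)\mid z\in\mathcal Z\},\end{cases}\tag{1.2}$$

and then updates the multiplier. It can diverge [4], even when $C=I$ [18]. He and Yuan [10] use (1.2) as a predictor and set

$$\begin{cases}y^{k+1}=y^k-\alpha\big[(y^k-\tilde y^k)-(1-\tau)(B^TB)^{-1}B^TC(z^k-\tilde z^k)\big],\\ z^{k+1}=z^k-\alpha\big[\tau(C^TC)^{-1}C^TB(y^k-\tilde y^k)+(z^k-\tilde z^k)\big],\\ \lambda^{k+1}=\lambda^k-\alpha\beta(A\tilde x^k+B\tilde y^k+C\tilde z^k-b).\end{cases}\tag{1.3}$$

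The choice $\tau=0$ is the Gaussian back substitution of [8], and $\tau=1$ is a forward substitution. The convergence condition of [10] holds for all $\tau\in[0,1]$ and all $B,C$ exactly when $0<\alpha<\alpha_*:=2-\sqrt2$; see Remark 2.

In [10, Remark 5], the correction is explained as restoring a balance between $y$ and $z$. This suggests balancing them over time, for example by using $\tau=0$ and $\tau=1$ in turn, as a symmetric Gauss–Seidel method alternates its sweeps. All values of $\tau$ share one predictor and one set of fixed points, so changing $\tau$ costs nothing. Our question is: *which sequences $\{\tau_k\}\subset[0,1]$ can be used in (1.3)?*

The difficulty is that the norm in which the iterates contract depends on $\tau$. The framework of [10,11] uses a fixed norm. Standard results on variable metrics and variable penalties require the changes of the parameter to be summable; see, e.g., [1,6,9,14]. Here that approach gives the sufficient condition $\sum_k|\tau_{k+1}-\tau_k|<\infty$, which excludes persistent switching. Independent random choices are known to help in related settings, such as randomly permuted ADMM [17] and random block activation [5]. Those results do not decide whether a given sequence works.

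We answer the question for quadratic models and $0<\alpha<\alpha_*$ by a necessary and sufficient condition on the individual sequence. The condition involves its correlations of all orders and does not depend on $\alpha$ or $\beta$. Every nonconstant periodic sequence violates it. Sequences that vary slowly on average satisfy it, and so do the binary digits of normal numbers and almost all orbits of the logistic map.

Several ideas in the proofs come from elsewhere. The sufficiency proof compares the sequence with independent two-valued variables, a device known for multiplicative systems [13], and then uses de Finetti's theorem. Normality has been characterized through automata and matrix products in a different setting [2]. The instability in the necessity proof is analogous to the flutter of an oscillator with a nonsymmetric stiffness matrix [3]. The use of subharmonicity to bound the growth of matrix products from below goes back to Herman [12].

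The paper proceeds as follows. Section 2 collects known facts. Section 3 states the algorithm, the condition and the main theorem. Sufficiency and necessity are proved in Sects. 4 and 5. Section 6 examines specific schedules, and Sect. 7 lists what remains open.

## 2 Preliminaries

### 2.1 Variational inequality reformulation

Write $u=(x,y,z)$, $w=(x,y,z,\lambda)$, $v=(y,z,\lambda)$ and $\theta(u)=\theta_1(x)+\theta_2(y)+\theta_3(z)$. Let

$$F(w)=(-A^T\lambda,\,-B^T\lambda,\,-C^T\lambda,\,Ax+By+Cz-b),\qquad\Omega=\mathcal X\times\mathcal Y\times\mathcal Z\times\mathbb R^m.$$

The saddle points are the $w^*\in\Omega$ with $\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0$ for all $w\in\Omega$. The set of their $v$-parts is denoted by $\mathcal V^*$.

Put $\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+By^k+Cz^k-b)$ and $d(v^k)=v^k-\tilde v^k$. The vectors $A\tilde x^k,\tilde y^k,\tilde z^k$ are uniquely determined by $v^k$ and Lipschitz continuous in it. Hence $d$ is continuous. For a quadratic model, $d$ is affine.

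### 2.2 The prediction and correction matrices

Define

$$Q=\begin{pmatrix}\beta B^TB&0&0\\ \beta C^TB&\beta C^TC&0\\-B&-C&\frac1\beta I\end{pmatrix},\qquad M(\tau)=\begin{pmatrix}I&-(1-\tau)(B^TB)^{-1}B^TC&0\\ \tau(C^TC)^{-1}C^TB&I&0\\-\beta B&-\beta C&I\end{pmatrix}.$$

Then (1.3) reads $v^{k+1}=v^k-\alpha M(\tau)d(v^k)$. Note that $M(\tau)$ is affine in $\tau$.

**Lemma 1** ([10, Lemma 1, Sect. 3.2 and Theorem 7]) *The matrix $S=Q^T+Q$ is positive definite, and*

$$\theta(u)-\theta(\tilde u^k)+(w-\tilde w^k)^TF(\tilde w^k)\ge(v-\tilde v^k)^TQ\,d(v^k),\qquad\forall w\in\Omega.\tag{2.1}$$

*For $\tau\in[0,1]$, the matrix $H(\tau)=QM(\tau)^{-1}$ is symmetric positive definite and has the form $\operatorname{diag}(H_0(\tau),\frac1\beta I)$.*

We write $\|d\|_S^2=d^TSd$. Taking $w=w^*$ in (2.1) gives, for every $v$,

$$(v-v^*)^TQ\,d(v)\ge\tfrac12\|d(v)\|_S^2,\qquad\forall v^*\in\mathcal V^*.\tag{2.2}$$

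By (2.1) and (2.2), $d(v)=0$ if and only if $v\in\mathcal V^*$.

## 3 An algorithm with a correction schedule

### 3.1 Algorithm

A *schedule* is any sequence $\{\tau_k\}_{k\ge0}\subset[0,1]$. It is fixed before the model is given.

> **The Scheduled Algorithm for (1.1)**
>
> **[Step 1.]** Given $v^k$, compute the predictor (1.2).
>
> **[Step 2.]** Apply (1.3) with $\tau=\tau_k$, that is,
> $$v^{k+1}=v^k-\alpha M(\tau_k)\,d(v^k).\tag{3.1}$$

For a finite set $I$ of nonnegative integers, put

$$c_n(I)=\frac1n\sum_{k=0}^{n-1}\prod_{i\in I}\tau_{k+i}.$$

> **Schedule Condition** (asymptotic exchangeability)
> $$\lim_{n\to\infty}\big(c_n(I)-c_n(J)\big)=0\qquad\text{whenever }|I|=|J|.\tag{3.2}$$

The averages $c_n(I)$ themselves need not converge. Our main result is the following consequence of Theorems 3 and 4 below.

**Theorem 1** *Let $0<\alpha<2-\sqrt2$ and $\beta>0$. For any schedule, the following are equivalent.*

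1. *The Schedule Condition holds.*
2. *For every quadratic model and every $v^0$, the sequence (3.1) converges R-linearly to a point of $\mathcal V^*$.*
3. *For every quadratic model with strongly convex $\theta_1,\theta_2,\theta_3$ and every $v^0$, the sequence (3.1) is bounded.*

**Remark 1** The correction (1.3) is formula (6.19b) of [10]. In [10, Remark 4] it is rewritten in terms of $By$ and $Cz$ without the projections onto the ranges of $B$ and $C$. The two forms agree when these ranges coincide, but not in general. Our statements concern (1.3).

### 3.2 Evenly balanced schedules do not satisfy the Schedule Condition

**Proposition 1** *Suppose that for some number $p$,*

$$\sup_k\Big|\sum_{i=0}^{g-1}(\tau_{k+i}-p)\Big|=o(\sqrt g)\ \text{ as }g\to\infty,\qquad\limsup_{n\to\infty}\frac1n\sum_{k<n}(\tau_k-p)^2>0.$$

*Then the Schedule Condition fails.*

*Proof* Choose a subsequence along which the averages of $(\tau_k-p)^2$ tend to some $a>0$ and those of $(\tau_k-p)(\tau_{k+1}-p)$ tend to some $c$. If (3.2) held, the averages of $(\tau_{k+i}-p)(\tau_{k+j}-p)$ would tend to $c$ for all $i\ne j$. The mean square of the sums of length $g$ would then tend to $ga+g(g-1)c$. This is not $o(g)$ for any value of $c$. □

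The proposition covers every nonconstant periodic schedule, every concatenation of the pairs $(0,1)$ and $(1,0)$, and the rounding rule $\tau_k=\lfloor(k+1)p\rfloor-\lfloor kp\rfloor$ with $0<p<1$.

## 4 Convergence

We first show that a random correction with mean $p$ is contractive on average in the $H(p)$-norm. We then remove the randomness for quadratic models.

### 4.1 Random schedules for the general model

**Lemma 2** *For $p\in[0,1]$, let*

$$N(p)=p\,M(1)^TH(p)M(1)+(1-p)\,M(0)^TH(p)M(0).$$

*Then $\alpha_*N(p)\preceq S$.*

*Proof* Use the variables $(\beta B^TB)^{1/2}y$, $(\beta C^TC)^{1/2}z$ and $\beta^{-1/2}\lambda$, followed by a singular value decomposition. This transforms $Q$ and $H(p)$ by congruence and $M(\tau)$ by similarity. We may therefore assume that $\beta=1$, $B^TB=I$, $C^TC=I$, and that $B^TC$ is rectangular diagonal with entries in $[0,1]$.

Write $a=\alpha_*$ and $c=1-a/2=1/\sqrt2$. For $d=(d_y,d_z,d_\lambda)$, put $h=Bd_y+Cd_z$ and $d_0=d_\lambda-h$. Then

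$$d^TSd=\|d_y\|^2+\|d_z\|^2+\|d_0\|^2+\|d_0+h\|^2,\qquad d^TN(p)d=\|d_0\|^2+N_0(d_y,d_z),$$

where the quadratic form $N_0$ comes from the upper left blocks of $M$ and $H$. Minimization over $d_0$ gives

$$(1-a)\|d_0\|^2+\|d_0+h\|^2\ge\frac{1-a}{2-a}\|h\|^2=\frac a2\|h\|^2 .$$

It thus suffices to show that

$$\|d_y\|^2+\|d_z\|^2+\tfrac a2\|h\|^2-aN_0(d_y,d_z)\ge0.\tag{4.1}$$

This form splits into $2\times2$ blocks, one for each singular value $s$. Unpaired coordinates behave as in the case $s=0$. With $q=1-p$ and $t=q/(1+pqs^2)\in[0,1]$, the blocks of $H_0(p)$ and $N_0$ are

$$\frac1{1+pqs^2}\begin{pmatrix}1&qs\\qs&1+qs^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+s^2-qts^2&s(1-t)\\s(1-t)&1+pts^2\end{pmatrix}.$$

The block of (4.1) is therefore

$$\begin{pmatrix}c-as^2+aqts^2&as(t-\frac12)\\as(t-\frac12)&c-apts^2\end{pmatrix}.$$

Its last entry is at least $c-a>0$. Using $c^2=ac+a^2/4=\frac12$ and $t(1+pqs^2)=q$, we find that its determinant is

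$$\tfrac12(1-s^2)+as^2t\,\big[cq+p(a+as^2-c)\big].\tag{4.2}$$

If $s^2\ge\frac14$, both terms are nonnegative because $5a/4>c$. If $s^2<\frac14$, then (4.2) is at least $\frac38-\frac a4(c-a)>0$. This proves (4.1). □

**Remark 2** By convexity, $M(p)^TH(p)M(p)\preceq N(p)$. So the condition $S-\alpha M(\tau)^TH(\tau)M(\tau)\succ0$ of [10] holds for all $\tau\in[0,1]$ when $\alpha<\alpha_*$. For $B=C=I$ and $p=1$, the determinant (4.2) vanishes. Hence that condition fails for these matrices at $\tau=1$ whenever $\alpha\ge\alpha_*$.

**Lemma 3** *Let $0<\alpha<\alpha_*$ and $\gamma=\alpha(1-\alpha/\alpha_*)$. Fix $v$, let $\tau\in[0,1]$ be random with mean $p$, and put $v^+=v-\alpha M(\tau)d(v)$. Then*

$$\mathbb E\|v^+-v^*\|^2_{H(p)}\le\|v-v^*\|^2_{H(p)}-\gamma\|d(v)\|_S^2,\qquad\forall v^*\in\mathcal V^*.\tag{4.3}$$

*Proof* Since $M$ is affine, $H(p)\,\mathbb EM(\tau)=Q$. Convexity in $\tau$ gives $\mathbb E\|M(\tau)d\|^2_{H(p)}\le d^TN(p)d$. Hence the left side of (4.3) is at most

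$$\|v-v^*\|^2_{H(p)}-2\alpha(v-v^*)^TQ\,d(v)+\alpha^2d(v)^TN(p)\,d(v).$$

Now apply (2.2) and Lemma 2. □

**Theorem 2** *Let $0<\alpha<\alpha_*$. Let the $\tau_k\in[0,1]$ be random with $\mathbb E[\tau_k\mid\tau_0,\dots,\tau_{k-1}]=p$ for a constant $p$. For each model (1.1) and each $v^0$, the sequence (3.1) converges almost surely to a point of $\mathcal V^*$, and*

$$\frac1n\sum_{k<n}\mathbb E\|d(v^k)\|_S^2\le\frac{\|v^0-v^*\|^2_{H(p)}}{\gamma n},\qquad\forall v^*\in\mathcal V^*.$$

*Proof* We use the standard stochastic Fejér argument; cf. [5]. Summing (4.3) gives the estimate and shows that $d(v^k)\to0$ almost surely. Each sequence $\|v^k-v^*\|^2_{H(p)}$ is a nonnegative supermartingale, so it converges almost surely. By taking a countable dense subset of $\mathcal V^*$, we see that almost surely it converges for all $v^*\in\mathcal V^*$ at once. Then $\{v^k\}$ has a cluster point, which lies in $\mathcal V^*$ by continuity of $d$. Choosing this point as $v^*$ proves convergence. □

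### 4.2 Deterministic schedules for quadratic models

We use de Finetti's theorem [7, Sect. VII.4]: a probability measure on $\{0,1\}^{\mathbb N}$ that is invariant under finite permutations is a mixture of the i.i.d. Bernoulli($p$) measures, $p\in[0,1]$.

**Theorem 3** *Let $0<\alpha<\alpha_*$ and let the Schedule Condition hold. For every quadratic model and every $v^0$, the sequence (3.1) converges R-linearly to a point of $\mathcal V^*$.*

*Proof* Fix $v^*\in\mathcal V^*$. Then $d(v)=D(v-v^*)$ for a matrix $D$, and $\mathcal V^*=v^*+\ker D$. The matrix $I-\alpha M(\tau)D$ fixes $\ker D$ pointwise. It thus induces a map $T(\tau)$ on the quotient by $\ker D$, and $T(\tau)$ is affine in $\tau$. The class $\xi^k$ of $v^k-v^*$ satisfies $\xi^{k+1}=T(\tau_k)\xi^k$.

Let $|\cdot|_p$ be the quotient norm of $\|\cdot\|_{H(p)}$. These norms are uniformly equivalent for $p\in[0,1]$, and $D$ is injective on the quotient. By (4.3), there is $\rho<1$, independent of $p$, such that

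$$p\,|T(1)\xi|_p^2+(1-p)\,|T(0)\xi|_p^2\le\rho\,|\xi|_p^2 .$$

Iterate this inequality and apply it to a basis. For a fixed operator norm, we obtain an integer $\ell$ such that the function

$$G(\sigma)=\|T(\sigma_{\ell-1})\cdots T(\sigma_0)\|,\qquad\sigma\in\{0,1\}^{\mathbb N},$$

has integral at most $\frac12$ under every Bernoulli($p$) measure.

Let $P_k$ be the product measure on $\{0,1\}^{\mathbb N}$ with $P_k(\sigma_i=1)=\tau_{k+i}$. Since $T$ is affine,

$$T(\tau_{k+\ell-1})\cdots T(\tau_k)=\int T(\sigma_{\ell-1})\cdots T(\sigma_0)\,dP_k(\sigma).$$

The norm $a_k$ of this product is therefore at most $\int G\,dP_k$.

The measure $\frac1n\sum_{k<n}P_k$ gives the event $\{\sigma_i=1\text{ for all }i\in I\}$ the probability $c_n(I)$. These measures form a weakly relatively compact sequence. By (3.2) and inclusion–exclusion, each limit point is invariant under finite permutations, and so is a mixture of Bernoulli measures. Consequently

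$$\limsup_{n\to\infty}\frac1n\sum_{k<n}a_k\le\frac12 .$$

For every large $j$, there is thus an $i\in\{0,\dots,\ell-1\}$ such that $a_i,a_{i+\ell},\dots,a_{i+(j-1)\ell}$ have arithmetic mean at most $\frac34$. Their product is at most $(\frac34)^j$. Since $T$ is bounded on $[0,1]$, it follows that $\|\xi^n\|=O((\frac34)^{n/\ell})$. The increments $v^{n+1}-v^n$ obey the same bound. So $\{v^n\}$ converges R-linearly, and its limit is a zero of $d$. □

## 5 Divergence

Throughout this section, $0<\alpha<2$ and the schedule violates (3.2). We first construct a linear recursion whose averaged response is nonsymmetric. We then embed it in a quadratic model, where one weakly scaled constraint turns the asymmetry into growth.

By a diagonal argument, choose $n_1<n_2<\cdots$ such that every $c_{n_j}(I)$ converges and two sets of equal size have different limits. For a bounded sequence $s$, write

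$$\langle s\rangle=\lim_{j\to\infty}\frac1{n_j}\sum_{k<n_j}s_k$$

when the limit exists. This functional is defined on a closed subspace of $\ell^\infty$. It is continuous, shift invariant, and zero on null sequences. Put $\eta_k=1-\tau_k$.

### 5.1 A recursion with a nonsymmetric response

Let $r\ge2$, and let $e_*,e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+2}$. Let $X$ be the $(r+2)\times r$ matrix whose $j$-th column is $t(e_{j-1}+e_j)$, where $0<t<\frac12$. Then $\|X\|<1$. Let

$$K_y=\operatorname{diag}(0,0,\kappa_1,\dots,\kappa_{r-1},0),\qquad K_z=\operatorname{diag}(l_1,\dots,l_r),$$

with $\kappa_j\in(0,1)$ and $l_j\in[0,1)$. For an input $f\in\ker K_y=\operatorname{span}\{e_*,e_0,e_r\}$, consider the recursion

$$\begin{aligned}d_y^k&=K_yy^k+f,&\qquad y^{k+1}&=y^k-\alpha(d_y^k-\eta_kXd_z^k),\\ d_z^k&=K_zz^k-(I-K_z)X^Td_y^k,&z^{k+1}&=z^k-\alpha(\tau_kX^Td_y^k+d_z^k),\end{aligned}\tag{5.1}$$

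with $y^0=0$ and $z^0=0$.

The components of $y$ and $z$ in the ranges of $K_y$ and $K_z$ evolve independently of the other components. At $t=0$, their iteration matrix is diagonal, with entries $1-\alpha\kappa_j$ and $1-\alpha l_j$ (for $l_j>0$) in $(-1,1)$. We always take $t$ so small that this matrix has norm less than one uniformly in $\tau_k\in[0,1]$. Then $d_y^k$ and $d_z^k$ are bounded.

Define the *response* $W_k:\ker K_y\to\ker K_y$ by letting $W_kf$ be the orthogonal projection of $d_y^k-\eta_kXd_z^k$ onto $\ker K_y$. The coordinate $e_*$ is decoupled from the others, so $W_ke_*=W_k^Te_*=e_*$.

**Lemma 4** *The entries of $W_k$ have means. There are $r$, $\kappa_j$, $l_j$ and arbitrarily small $t$ for which*

$$\langle e_r^TWe_0\rangle\ne\langle e_0^TWe_r\rangle.$$

*Proof* On $\ell^\infty$, let $\eta$ denote multiplication by $\{\eta_k\}$, and define the bounded operators

$$(\Gamma_ls)_k=\alpha l\sum_{i=1}^k(1-\alpha l)^{i-1}s_{k-i},\qquad\Lambda_j=(1-l_j)\eta-\eta\Gamma_{l_j}\eta+l_j\,\eta\Gamma_{l_j}.$$

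Let $a_j$ be the sequence $\{e_j^Td_y^k\}$, and put $s_j=t(a_{j-1}+a_j)$. By (5.1),

$$z_j^{k+1}=(1-\alpha l_j)z_j^k+\alpha(\eta_k-l_j)s_j^k.$$

Thus $l_jz_j=\Gamma_{l_j}(\eta-l_j)s_j$, and so $-\eta\,(d_z)_j=\Lambda_js_j$. The recursion for $y$ now gives

$$a_j=-t^2\Gamma_{\kappa_j}\big[\Lambda_j(a_{j-1}+a_j)+\Lambda_{j+1}(a_j+a_{j+1})\big],\qquad1\le j\le r-1.\tag{5.2}$$

For small $t$, this tridiagonal system is solved by a Neumann series in $t^2$. In every term of the resulting series for $W_k$, any two factors $\eta$ are separated by an operator $\Gamma$. Hence, up to null sequences, the entries of $W_k$ are uniform limits of linear combinations of products of distinct shifts of $\eta$. They therefore have means.

For $f=e_0$, we have $a_0=\mathbf 1$ (the constant sequence), $a_r=0$ and $e_r^TWe_0=t^2\Lambda_ra_{r-1}$. The lowest-order term of the series gives

$$e_r^TWe_0=(-1)^{r-1}t^{2r}\,\Lambda_r\Gamma_{\kappa_{r-1}}\Lambda_{r-1}\cdots\Gamma_{\kappa_1}\Lambda_1\mathbf 1+O(t^{2r+2})$$

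in $\ell^\infty$. The formula for $e_0^TWe_r$ has the indices in the opposite order. If the lemma were false, we would have

$$\langle\Lambda_r\Gamma_{\kappa_{r-1}}\cdots\Gamma_{\kappa_1}\Lambda_1\mathbf 1\rangle=\langle\Lambda_1\Gamma_{\kappa_1}\cdots\Gamma_{\kappa_{r-1}}\Lambda_r\mathbf 1\rangle\tag{5.3}$$

for all $r$, $\kappa_j$ and $l_j$. We show that this is impossible.

For a vector $g=(g_1,\dots,g_{r-1})$ of positive integers, let $\varphi(g)$ be the mean of

$$\eta_k\,\eta_{k+g_1}\cdots\eta_{k+g_1+\dots+g_{r-1}}.$$

Let $\bar g$ be $g$ written backwards, and put $\pi(g)=\prod_j\alpha\kappa_j(1-\alpha\kappa_j)^{g_j-1}$.

First take all $l_j=0$, so that $\Lambda_j=\eta$. Then (5.3) reads $\sum_g\pi(g)[\varphi(g)-\varphi(\bar g)]=0$. After division by $\prod_j\alpha\kappa_j$, this is a power series with bounded coefficients in the variables $1-\alpha\kappa_j$. It vanishes on an open box, so

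$$\varphi(g)=\varphi(\bar g)\qquad\text{for all }g\text{ of all lengths.}\tag{5.4}$$

Next fix $j\in\{1,\dots,r-1\}$. Take $l_j=l\in(0,1)$ and all other $l_i=0$, and expand $\Lambda_j$ into its three terms. By (5.4), the terms $(1-l)\eta$ and $\eta\Gamma_l\eta$ contribute equally to the two sides of (5.3). In the third term, $\Gamma_l$ lengthens the gap $g_{j-1}$ on the left side (no gap if $j=1$) and the gap $g_j$ on the right side. Let $\mathbf e_j$ be the $j$-th unit vector of $\mathbb Z^{r-1}$, and let $\mathbf e_0=0$. Using (5.4) again, we obtain

$$\sum_g\sum_{i\ge1}\pi(g)(1-\alpha l)^{i-1}\big[\varphi(g+i\mathbf e_{j-1})-\varphi(g+i\mathbf e_j)\big]=0.$$

Every coefficient vanishes, as before. Taking $i=1$ and $j=1,\dots,r-1$ in turn gives

$$\varphi(g)=\varphi(g+\mathbf e_1)=\dots=\varphi(g+\mathbf e_{r-1}).$$

Hence $\varphi(g)$ depends only on the length of $g$. Expanding $\prod_{i\in I}(1-\eta_{k+i})$ then shows that $\lim_jc_{n_j}(I)$ depends only on $|I|$. This contradicts the choice of $\{n_j\}$. □

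### 5.2 The quadratic model

Fix the data provided by Lemma 4. It is convenient to use complex vectors, with $^*$ denoting the conjugate transpose. Choose the sign in $f_1=e_0\pm\mathrm ie_r$ so that

$$\omega_k:=f_1^*W_kf_1\quad\text{satisfies}\quad\operatorname{Im}\langle\omega\rangle>0.$$

For a small $\delta>0$ to be fixed below, put $f=e_*+\delta f_1$. Then $f^*W_kf=1+\delta^2\omega_k$.

Since $\|X\|<1$, there is a real nonsingular matrix $(B_0\ \,C_0)$ of order $2r+2$ with

$$B_0^TB_0=I,\qquad C_0^TC_0=I,\qquad B_0^TC_0=X.$$

Let $h$ solve $B_0^Th=f$ and $C_0^Th=0$. Put $S_y=K_y(I-K_y)^{-1}$ and $S_z=K_z(I-K_z)^{-1}$. For $\varepsilon>0$, consider

$$\begin{aligned}\min\quad&\tfrac\beta2\big[\varepsilon^2\|x\|^2+y^*(S_y+\varepsilon^2I)y+z^*(S_z+\varepsilon^2I)z\big]\\ \text{s.t.}\quad&x+B_0y+C_0z=0,\qquad\tfrac\varepsilon\alpha\,h^*x=0.\end{aligned}\tag{5.5}$$

Separating real and imaginary parts makes (5.5) a real quadratic model with three strongly convex functions. Its constraints are independent because $f\ne0$, so its only saddle point is the origin. After dividing the multipliers by $\beta$, we may take $\beta=1$. We call the two multipliers $\lambda$ and $\mu$, so that $v=(y,z,\lambda,\mu)$.

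For this model, (3.1) is a complex linear recursion. Its matrix is rational in $\varepsilon$ and regular at $\varepsilon=0$, so it also defines the recursion for small *complex* $\varepsilon$. Below, constants in $O(\cdot)$ may depend on $\delta$, but not on $k$ or $\varepsilon$.

We have $(I+S_y)^{-1}=I-K_y$, $(I+S_z)^{-1}=I-K_z$ and $K_yf=0$. Solving the subproblems and omitting terms $O(|\varepsilon|^2\|v^k\|)$, we find

$$\begin{aligned}\tilde x^k&=\lambda^k-B_0y^k-C_0z^k+\tfrac\varepsilon\alpha\mu^kh,\\ y^k-\tilde y^k&=K_yy^k+\tfrac\varepsilon\alpha\mu^kf,\\ z^k-\tilde z^k&=K_zz^k-(I-K_z)X^T(y^k-\tilde y^k),\\ \lambda^{k+1}&=(1-\alpha)\lambda^k+\alpha B_0(y^k-\tilde y^k)+\alpha C_0(z^k-\tilde z^k)-\varepsilon\mu^kh,\\ \mu^{k+1}&=\mu^k+\varepsilon(f^*y^k-h^*\lambda^k).\end{aligned}\tag{5.6}$$

To this order, $y$ and $z$ follow (5.1) with the input $\frac\varepsilon\alpha\mu^kf$.

Let $\xi^k$ collect $\lambda^k$ and the components of $y^k$ and $z^k$ in the ranges of $K_y$ and $K_z$. Then

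$$\xi^{k+1}=\Phi(\tau_k)\xi^k+\tfrac\varepsilon\alpha\mu^k\psi(\tau_k)+O(|\varepsilon|^2\|v^k\|),$$

where $\Phi$ and $\psi$ are bounded and independent of $\varepsilon$. The matrix $\Phi$ is block triangular. Its diagonal blocks are the contraction of Sect. 5.1 and $(1-\alpha)I$. In a norm that gives $\lambda$ a small weight, we therefore have $\|\Phi(\tau)\|\le\rho<1$ for all $\tau\in[0,1]$.

Define $\hat\xi^0=0$ and $\hat\xi^{k+1}=\Phi(\tau_k)\hat\xi^k+\psi(\tau_k)$. This sequence is bounded, and its $(y,z)$-components are those of (5.1) with the input $f$. Put $\Delta^k=\xi^k-\frac\varepsilon\alpha\mu^k\hat\xi^k$. Since $\mu^{k+1}-\mu^k=O(|\varepsilon|\|v^k\|)$, we get

$$\|\Delta^{k+1}\|\le\rho\|\Delta^k\|+O(|\varepsilon|^2\|v^k\|).\tag{5.7}$$

The remaining coordinates of $v$ are $\mu$, $\zeta=f^*y$, and the vector $o$ consisting of $e_0^Ty$, $e_r^Ty$ and the component of $z$ in $\ker K_z$. Let $\alpha\chi_k$ be the increment of $o$ at step $k$ of (5.1) with the input $f_1$. The sequence $\{\chi_k\}$ is bounded and independent of $\delta$. Substitute $\xi^k=\frac\varepsilon\alpha\mu^k\hat\xi^k+\Delta^k$ in (5.6), and write $R_k=\|\Delta^k\|+|\varepsilon|^2\|v^k\|$. This yields

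$$\begin{aligned}\mu^{k+1}&=\mu^k+\varepsilon\zeta^k+O(R_k),\\ \zeta^{k+1}&=\zeta^k-\varepsilon(1+\delta^2\omega_k)\mu^k+O(R_k),\\ o^{k+1}&=o^k+\varepsilon\delta\mu^k\chi_k+O(R_k).\end{aligned}\tag{5.8}$$

We now fix $\delta$. Define real numbers $\nu,b_0,b_1$ by

$$\nu=\delta^2\sup_k\|(\omega_k,\chi_k)\|,\qquad b_0+\mathrm ib_1=1+\tfrac12\delta^2\langle\omega\rangle.$$

Both $\nu$ and $b_1$ are fixed positive multiples of $\delta^2$. We can thus choose $\delta$ so that

$$\nu\le\tfrac1{10}\qquad\text{and}\qquad b_1>5\nu^2.\tag{5.9}$$

### 5.3 Growth of the iterates

Start from $y^0=-\mathrm ie_*$, $z^0=0$, $\lambda^0=0$ and $\mu^0=1$, and define

$$U(\varepsilon)=\limsup_{j\to\infty}\frac1{n_j}\log\|v^{n_j}(\varepsilon)\|.$$

For real $\varepsilon$, the system (5.8) oscillates, and an irregular schedule can mix its growing and decaying modes. We therefore estimate $U$ first away from the real axis, where one mode dominates at every step.

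**Lemma 5** *There is $\varepsilon_0>0$ such that*

$$\big|U(\varepsilon)-b_0\operatorname{Im}\varepsilon-b_1\operatorname{Re}\varepsilon\big|\le2\nu^2|\varepsilon|$$

*whenever $0<|\varepsilon|\le\varepsilon_0$ and $\operatorname{Im}\varepsilon\ge|\varepsilon|/\sqrt2$.*

*Proof* Put $s=\mu+\mathrm i\zeta$ and $q=(q_1,q_2)=(\mu-\mathrm i\zeta,\ \delta o)$, so that $\mu=(s+q_1)/2$. By (5.8),

$$\begin{aligned}s^{k+1}&=(1-\mathrm i\varepsilon)s^k-\mathrm i\varepsilon\delta^2\omega_k\mu^k+O(R_k),\\ q^{k+1}&=\big((1+\mathrm i\varepsilon)q_1^k,\ q_2^k\big)+\varepsilon\delta^2\mu^k(\mathrm i\omega_k,\chi_k)+O(R_k).\end{aligned}\tag{5.10}$$

For small $\varepsilon$ in the given sector, $|1-\mathrm i\varepsilon|\ge1+|\varepsilon|/\sqrt2$ and $|1+\mathrm i\varepsilon|\le1$. We claim that for a suitable constant $K$, all sufficiently small such $\varepsilon$, and all $k$,

$$\|q^k\|\le3\nu|s^k|\qquad\text{and}\qquad\|\Delta^k\|\le K|\varepsilon|^2|s^k|.\tag{5.11}$$

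Initially $s^0=2$, $q^0=0$ and $\Delta^0=0$. Suppose that (5.11) holds at $k$ and that $K|\varepsilon|^2\le1$. Then $|\mu^k|\le|s^k|$, and $\|v^k\|$ is bounded above and below by positive multiples of $|s^k|$ that do not depend on $K$. Hence (5.7) gives

$$\|\Delta^{k+1}\|\le(\rho K+K_1)|\varepsilon|^2|s^k|,$$

with $K_1$ independent of $K$. Take $K=K_1/(1-\rho)$. Then $R_k=O(|\varepsilon|^2|s^k|)$. For sufficiently small $\varepsilon$, (5.10) gives

$$|s^{k+1}|\ge\Big(1+\frac{|\varepsilon|}{\sqrt2}-\nu|\varepsilon|-O(|\varepsilon|^2)\Big)|s^k|\ge\Big(1+\frac{|\varepsilon|}2\Big)|s^k|$$

and

$$\|q^{k+1}\|\le\big(3\nu+\nu|\varepsilon|+O(|\varepsilon|^2)\big)|s^k|\le3\nu\Big(1+\frac{|\varepsilon|}2\Big)|s^k|.$$

These three inequalities prove (5.11) at $k+1$.

Now insert $\mu^k=(s^k+q_1^k)/2$ in the first line of (5.10). By (5.11),

$$\Big|\log\frac{|s^{k+1}|}{|s^k|}-\operatorname{Im}\big[\varepsilon(1+\tfrac12\delta^2\omega_k)\big]\Big|\le\tfrac32\nu^2|\varepsilon|+O(|\varepsilon|^2).$$

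Average over $k<n_j$ and let $j\to\infty$. Since $\|v^k\|$ is comparable to $|s^k|$, the assertion follows. □

A Phragmén–Lindelöf argument carries this estimate back to real $\varepsilon$.

**Theorem 4** *Let $0<\alpha<2$ and $\beta>0$, and suppose that the Schedule Condition fails. Then there are a quadratic model, with strongly convex $\theta_1,\theta_2,\theta_3$ and a unique saddle point, and an initial point such that the sequence (3.1) satisfies*

$$\limsup_{n\to\infty}\|v^n\|^{1/n}>1.$$

*Proof* It suffices to find a real $\varepsilon\in(0,\varepsilon_0)$ with $U(\varepsilon)>0$. Suppose there is none. Decrease $\varepsilon_0$, if necessary, so that the iteration matrices are holomorphic and uniformly bounded near the disc $|\varepsilon|\le\varepsilon_0$. The functions

$$U_j(\varepsilon)=\frac1{n_j}\log\|v^{n_j}(\varepsilon)\|-(b_0+2\nu^2)\operatorname{Im}\varepsilon$$

are subharmonic there and have a common upper bound $K_2>0$.

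Consider the quarter disc $\{|\varepsilon|<\varepsilon_0,\ \operatorname{Re}\varepsilon>0,\ \operatorname{Im}\varepsilon>0\}$. We have $\limsup_jU_j\le0$ on its real side by assumption, and on its imaginary side by Lemma 5. Let $\mathfrak m_\varepsilon$ be the harmonic measure of the quarter disc at an interior point $\varepsilon$. Subharmonicity gives $U_j(\varepsilon)\le\int U_j\,d\mathfrak m_\varepsilon$; see [16]. By Fatou's lemma,

$$U(\varepsilon)-(b_0+2\nu^2)\operatorname{Im}\varepsilon\le K_2\,\mathfrak m_\varepsilon(\text{circular arc})=O(|\varepsilon|^2).$$

The last estimate holds because squaring maps the quarter disc onto a half disc. There the harmonic measure of the arc vanishes on the diameter and extends harmonically across it.

Take $\varepsilon=(1+\mathrm i)\sigma$ with $\sigma\downarrow0$. By Lemma 5, the left side is at least $\big(b_1-(2+2\sqrt2)\nu^2\big)\sigma$. By (5.9), this is a positive multiple of $\sigma$, which contradicts the bound $O(\sigma^2)$. □

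Theorems 3 and 4 prove Theorem 1.

**Remark 3** For $\alpha\ge2$, no schedule converges on all quadratic models. Indeed, if $\theta_3=0$, $C=I$ and $\mathcal Z=\mathbb R^m$, then $\lambda^{k+1}=(1-\alpha)\lambda^k$.

## 6 Some specific schedules

We call a schedule *admissible* if it satisfies (3.2). For $0<\alpha<\alpha_*$, these are exactly the schedules that converge on all quadratic models.

**Slow variation.** If $\frac1n\sum_{k<n}|\tau_{k+1}-\tau_k|\to0$, then $c_n(I)-\frac1n\sum_{k<n}\tau_k^{|I|}\to0$, so the schedule is admissible. It need not converge or have finite variation. Admissibility is also unaffected by arbitrary changes on a set of indices of density zero.

**Switching between the two substitutions.** Let $\tau_k\in\{0,1\}$. By inclusion–exclusion, (3.2) says that the frequencies of any two words with the same length and the same number of ones differ by $o(1)$. The binary digits of a number normal to base 2 are therefore admissible. By Proposition 1, the sequence $0,1,0,1,\dots$ is not.

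**Chaotic recursions.** Let $\vartheta$ be normal to base 2, so that $2^k\vartheta$ is equidistributed modulo one. The schedule $\tau_k=\sin^2(2^k\pi\vartheta)$ satisfies $\tau_{k+1}=4\tau_k(1-\tau_k)$. A nonempty signed sum of distinct powers of two is never zero, so

$$c_n(I)\to\int_0^1\prod_{i\in I}\frac{1-\cos(2^{i+1}\pi s)}2\,ds=2^{-|I|}.$$

Almost every orbit of the logistic map is thus admissible, although each term determines the next. The schedule $\tau_k=2^k\vartheta\bmod1$ is not admissible, because $c_n(\{0,g\})\to\frac14+\frac1{12}2^{-g}$.

**All orders are needed.** Fix $r\ge3$. Concatenate independent blocks of $r$ fair bits, each block conditioned to have even parity. Any $r$ of the bits are independent unless they form a block. By the strong law of large numbers, almost every such sequence satisfies (3.2) for $|I|<r$ and violates it for $|I|=r$. Hence (3.2) cannot be restricted to sets of bounded size.

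**An arithmetic schedule.** Let $\tau_k\in\{0,1\}$ be the parity of the number of prime factors of $k+1$, counted with multiplicity. Chowla's conjecture states that this sequence is normal, which implies admissibility. Conversely, suppose it is admissible. Then every limit measure in the proof of Theorem 3 is a mixture of Bernoulli($p$) measures. Matomäki and Radziwiłł [15] proved that

$$\lim_{g\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k<n}\Big|\frac1g\sum_{i<g}\tau_{k+i}-\frac12\Big|=0 .$$

This forces each mixture to be concentrated at $p=\frac12$, so the sequence is normal. For $0<\alpha<\alpha_*$, convergence of this schedule on all quadratic models is therefore equivalent to Chowla's conjecture.

## 7 Conclusions

We have determined which prescribed sequences of correction parameters make the algorithms of [10] converge on all quadratic models, for step sizes below $2-\sqrt2$. They are the asymptotically exchangeable sequences. A persistent dependence of any correlation on its gaps can be turned into a nonsymmetric response, and then into divergence, at any step size in $(0,2)$.

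Some questions remain open. For general convex models, the Schedule Condition is necessary, but we have not decided whether it is sufficient; the exceptional null set in Theorem 2 may depend on the model. Our counterexamples use matrices $B$ and $C$ with different ranges, so necessity within the subclass $B=C=I$ is not settled. Sufficiency for $2-\sqrt2\le\alpha<2$ is not addressed. Finally, the counterexamples are ill-conditioned and we give no lower bound on their growth rate. It would be useful to know how large a violation of (3.2) a model with a given condition number tolerates.
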